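# Convergence and Advisor Evaluation Are Undecidable for Off-Policy Two-Agent Q-Learning with Harmonic Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent Q-learning is known to converge in general-sum stochastic games only under restrictive conditions. It is natural to ask for the exact condition, for a rate of convergence, and for a way to tell in advance whether an advisor leads to a good equilibrium. We prove that these questions have no general algorithmic answer.

We study tabular Q-learning started from zero, with harmonic step sizes and a backup that respects dominant actions, such as a Nash or correlated equilibrium. Sampling is off-policy: either in batches with fixed frequencies, or along one trajectory of uniformly random play with memoryless backups. For every rational discount factor in $(0,1)$, we construct a single turn-based game with two agents and two actions in which this algorithm simulates a universal counter machine, with probability arbitrarily close to one. Finitely many steps of advice supply the input. The Q-values converge to those of a good equilibrium if the machine accepts, converge to those of a Pareto-inferior equilibrium if it rejects, and do not converge if it runs forever. With synchronous sampling no advisor is needed: convergence of Nash Q-learning is undecidable, and has no computable rate, in a family of games that differ in only two reward parameters.

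## 1. Introduction

Q-learning converges in every finite discounted Markov decision process, under mild conditions on exploration and step sizes (Watkins & Dayan, 1992). In multi-agent reinforcement learning (MARL), the corresponding guarantee for Nash Q-learning needs a strong condition on every stage game met during training (Hu & Wellman, 2003).

Subramanian et al. (2022) extend this algorithm to agents that learn with a possibly sub-optimal *advisor*. They seek weaker conditions for convergence, propose to evaluate an advisor before relying on it, and leave convergence rates open. Each aim is a form of one question: given the game and the advice, what will the agents eventually learn? We show that no algorithm can answer it in general.

### 1.1 Motivational Examples

**Motivational Example 1:** An operator has an exact model of a system and a heuristic that will guide the first part of training. The operator wants to know whether the agents will end at the efficient equilibrium. We exhibit one game in which every test that always terminates is wrong about some heuristic.

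**Motivational Example 2:** A researcher wants a checkable condition on rewards and transitions that holds exactly when synchronous Nash Q-learning converges. We show that there is none, even among games of one fixed size.

### 1.2 Related Work

*Convergence guarantees* for value-based MARL mostly rest on contraction (Szepesvári & Littman, 1999). They cover zero-sum and cooperative games (Littman, 1994, 2001), and sufficiently regularized general-sum games (Zhang & Mazumdar, 2025). Subramanian et al. (2022) assume either that the advisor becomes stationary or that stage-game equilibria are global optima or saddle points. We make neither assumption.

*Negative results* include the cycles of value iteration found by Zinkevich et al. (2005), and the PPAD-hardness of stationary equilibria (Daskalakis et al., 2023; Jin et al., 2023). Like these works, we let one agent's choice act as a signal in the other's payoff. Computing an equilibrium is nevertheless a decidable problem.

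*Learning dynamics can compute.* The closest result is that of Andrade et al. (2023), who prove that the continuous-time replicator dynamic in matrix games is Turing complete. Chatziafratis et al. (2019) encode polynomial-space computation in online gradient descent. In the other direction, Biggar and Papadimitriou (2026) give an efficient test for the stability of cycles of best-response dynamics.

*Undecidability in dynamical systems* is known for piecewise-constant vector fields (Asarin et al., 1995), saturated linear systems (Blondel et al., 2001) and queueing models (Gamarnik, 2002). We borrow the storage of counters in exponents (Minsky, 1967; Henzinger et al., 1998). Our intermediate model is a rescaled, noisy version of the switching networks of Glass and Kauffman (1973). Noise typically destroys such simulations (Maass & Orponen, 1998; Braverman et al., 2012).

Thus earlier work leaves two gaps: 1) the undecidability results for learning concern noise-free dynamics, and 2) the negative results for stochastic games leave open an exact test for the convergence of Q-learning.

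### 1.3 Our Approach

With harmonic step sizes, a Q-value multiplied by a power of time is a running sum. We use such sums as registers and greedy choices as tests. Every machine instruction enlarges the registers by a constant factor, so that the signal outgrows the sampling noise.

Our contributions are:

1. A network that simulates a counter machine under adversarial errors of polynomially vanishing relative size (Theorem 1).
2. One game in which convergence and advisor evaluation are undecidable for off-policy Q-learning with harmonic step sizes, and no computable rate exists (Theorem 2 and Corollary 1).
3. The same conclusions about convergence and rates without an advisor, under synchronous sampling (Theorem 3).

We do not treat on-policy greedy sampling or step sizes $N^{-\omega}$ with $\omega<1$.

## 2. Background

**Definition 1.** A *stochastic game* here has two agents with actions $\{0,1\}$, a finite state set, rewards $r(s,\mathbf a)\in\mathbb Q^2$, rational transition probabilities $P(s'|s,\mathbf a)$, and a rational discount factor $\beta\in(0,1)$. It is *turn-based* if, at each state, rewards and transitions depend only on the action of one agent, the *owner*.

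**Definition 2.** For a stationary joint policy $\pi$, let $Q^\pi(s,\mathbf a)\in\mathbb R^2$ be the discounted return from playing $\mathbf a$ at $s$ and then following $\pi$. The policy is a *Markov perfect equilibrium* if $\pi(s)$ is a Nash equilibrium of the stage game $Q^\pi(s,\cdot)$ for every $s$.

**Definition 3** (cf. Li, 2017). An agent's action is *obviously dominant* in a stage game if its worst payoff exceeds the best payoff of the agent's other action.

Every Nash, correlated or coarse correlated equilibrium plays such an action with probability one. So does a greedy response to any prediction of the opponent.

**Definition 4.** A *two-counter machine* has finitely many states, including a start state and two halting states, accept and reject. Executing a non-halting state $q$ adds $d(q)\in\{-1,0,1\}^2$ to the counters and then tests a designated counter. The machine moves to $\mathrm{next}(q,0)$ if that counter is zero, and to $\mathrm{next}(q,+)$ otherwise. On input $x\ge1$ the counters start at $(x,0)$, and they never become negative.

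Two-counter machines compute every partial computable function, with inputs and outputs encoded as powers of two (Minsky, 1967, Chapter 14). Some partial computable $\{0,1\}$-valued function has no total computable extension (Rogers, 1967). Hence there is a machine $\mathcal M_*$ whose accepted and rejected inputs are not separated by any decidable set. In particular, its halting problem is undecidable.

## 3. Advisor Q-Learning

### 3.1 Decision-Making Using An Advisor

The table starts at $Q_0=0$. In step $t=0,1,\dots$, each state has a *solution* $\sigma_t(s)$, which is a distribution over joint actions. Its value is $V_t(s)=\sum_{\mathbf a}\sigma_t(s)(\mathbf a)Q_t(s,\mathbf a)$. Each sampled transition $(s,\mathbf a,s')$ triggers the update

$$Q(s,\mathbf a)\leftarrow(1-\alpha)Q(s,\mathbf a)+\alpha\,[\,r(s,\mathbf a)+\beta V_t(s')\,].\tag{1}$$

This is the ADMIRAL-AE update of Subramanian et al. (2022). Equilibrium solutions give Nash Q-learning and correlated Q-learning (Greenwald & Hall, 2003). We also allow $V_t(s')$ to be replaced by $Q_t(s',\mathbf a')$ for a fresh draw $\mathbf a'\sim\sigma_t(s')$.

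The $N$-th update of an entry uses the *harmonic* step size $\alpha=h/(N+h-1)$, for a fixed integer $h\ge1$. This includes $1/N$ and the step sizes of Jin et al. (2018). Put $\Omega_N=N(N+1)\cdots(N+h-1)$. After updates with targets $Y_1,\dots,Y_N$, the entry equals

$$\Omega_N^{-1}\sum_{n\le N}(\Omega_n-\Omega_{n-1})Y_n.\tag{2}$$

We consider two modes of sampling.

- **Batch.** The solutions are chosen as arbitrary functions of the history. A batch of transitions is then drawn, and all its updates use $V_t$. Sampling is *synchronous* if each batch has one transition from every pair $(s,\mathbf a)$.
- **Online.** The agents follow one trajectory with independent uniform actions, and update after every transition. The solution is a function of $t$, $s$ and the current stage game at $s$. Our game cycles through four classes of states, so we count four transitions as one step. Then $Q_t(s,\cdot)$ denotes the stage game when the class of $s$ is entered during step $t$.

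### 3.2 Evaluation Of Advisors

Very simple advisors suffice for our results. The game has two designated sets of states, $\mathcal Z_1$ and $\mathcal Z_2$.

**Definition 5.** The *advisor with deadlines* $(T_1,T_2)$ makes the owner play action 1 in $\sigma_t(s)$ whenever $s\in\mathcal Z_p$ and $t<T_p$, for $p=1,2$.

Evaluating this advisor means deciding, from the two integers, what the agents eventually learn.

### 3.3 Illustrative Example

The learning rule can keep time by itself. At some state, let action 1 pay the owner 1 and lead to an absorbing state with zero rewards. Let action 0 pay the owner 0 and lead to a relay state. The relay pays both agents $\rho/\beta$ and leads to the absorbing state.

Under synchronous sampling the relay has value 0 at $t=0$ and $\rho/\beta$ afterwards. By (2), for $t\ge1$ the owner's entries are $1$ for action 1 and $\rho(1-\Omega_1/\Omega_t)$ for action 0. Given $T\ge3$, we can compute a rational $\rho\in(1,2)$ with

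$$\rho\,(1-\Omega_1/\Omega_{T-1})<1<\rho\,(1-\Omega_1/\Omega_T).\tag{3}$$

Action 1 is then obviously dominant for $1\le t<T$, and action 0 for $t\ge T$.

## 4. Theoretical Results

We first prove a deterministic theorem about networks, and then apply it to Q-learning. The lemmas are proved in Appendix A. All norms are maximum norms.

**Definition 6.** A *network* has a finite set $U$ of units, two inputs, and drifts with rational coefficients,

$$f_j(y,z)=w_j+\sum_{i\in U}W_{ji}y_i+\sum_{p=1,2}W_{jp}z_p\qquad(j\in U).$$

Fix $\theta\in(\frac12,1)$, $E\ge1$ and deadlines $D_1\le D_2$, and let $z_p(u)=\mathbf 1\{u<D_p\}$. A *run* consists of four measurable functions $y^c:[0,\infty)\to[0,1]^U$, indexed by *copies* $c\in\mathbb Z_4$. Their *scores*

$$X^c(u)=\int_0^u f\big(y^{c+1}(u'),z(u')\big)\,du'$$

must satisfy, for all $u\ge1$,

$$X^c_j(u)>Eu^\theta\ \Rightarrow\ y^c_j(u)=1,\qquad X^c_j(u)<-Eu^\theta\ \Rightarrow\ y^c_j(u)=0.$$

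The run is *settled on* $S\subseteq U$ at time $u$ if, in all copies, the scores of units in $S$ exceed $Eu^\theta$ and the other scores are below $-Eu^\theta$. Units in $S$ are then *on*, and the others are *off*. The *gap* is $\max_{c,c'}\|X^c-X^{c'}\|$. We write $X=X^0$ and $f(S)=f(\mathbf 1_S,0)$.

**Theorem 1.** *Fix a two-counter machine $\mathcal M$ and a rational $\theta\in(\frac12,1)$. For every large enough integer $H$, there is a network with two "halting" units $Z_+,Z_-$ and the following property. Let $D_1$ exceed a bound computable from $E$ and the input $x$, and let $D_2=H^{x-1}D_1$. Then every run satisfies:*

1. *If $\mathcal M$ accepts $x$, the run is settled on $\{Z_+\}$ from some time on. If $\mathcal M$ rejects $x$, the same holds with $Z_-$. Moreover $f_j(\{Z_\pm\})\ge1$ for $j=Z_\pm$, and $f_j(\{Z_\pm\})\le-1$ for all other $j$.*
2. *If $\mathcal M$ does not halt on $x$, then $X(u)/u$ has no limit.*
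3. *If $\mathcal M$ executes at least $k$ instructions, then at some time $u\ge H^k$ the run is settled on a set containing a non-halting unit.*

In the application, a unit is a state and $y_j$ is its greedy action. The ratio $X_j(u)/u$ is the advantage of action 1, and the band $\pm Eu^\theta$ absorbs all sampling error.

*Proof.* Take the product of the machine with $\mathbb Z_4$, and insert idle instructions before the halting states. We may then assume that each state has a *layer* in $\mathbb Z_4$, with its successors in the next layer. Add a non-halting state $\mathrm{load}$ that is no state's successor. It tests counter 1 and has the start state as both successors.

*Units.* Each non-halting state $q$ has four units in its layer: $R_q$, $A_q$, $B_q^0$ and $B_q^+$. The unit $R_q$ holds a reference scale, $A_q$ holds the counter tested by $q$, and both $B$-units hold the other counter. Each halting state has only an $R$-unit. These are $Z_+$ for accept and $Z_-$ for reject.

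*Sources and blockers.* These are always non-halting units. Let $q$ lie in layer $l$. The *sources* of a unit of $q$ are the units in layer $l-1$ that hold the same quantity. The *blockers* are as follows.

| Unit | Blockers |
|---|---|
| $R_q$ | all units in layer $l+2$, and each $B^o_{q'}$ in layer $l-1$ with $\mathrm{next}(q',o)\ne q$ |
| $A_q$ | all $R$-units in layers $l-1$ and $l$, except $R_q$ |
| $B^0_q$ | the blockers of $A_q$, and $B_q^+$ |
| $B^+_q$ | the blockers of $A_q$, the sources of $A_q$, and $B^0_q$ |

*Constants.* Put $K_0=3|U|+2$, $K=15K_0$ and $\mu=1/(300K^2)$. Let $H\ge10^4K^3$, and choose an integer $G\ge H^2$ with

$$(G/2)^\theta\ge(33K)^6,\qquad (G/2)^{1-\theta}\ge2H.\tag{4}$$

Let $\mu_j=\mu$ for the units $B_q^0$, and $\mu_j=\frac12$ for all others. Let $\chi_j=1$ for $A$-units and $\chi_j=0$ for $B$-units. Suppose $j$ is a source of a unit $i$ of state $q$. Put $\lambda_{ji}=1/G$ if they are $R$-units, and

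$$\lambda_{ji}=G^{-1}H^{\chi_j-\chi_i+d_\nu(q)}$$

if they hold counter $\nu$. Thus $\lambda_{ji}\le1$.

*Drifts.* Start from

$$\sum_{i\text{ source of }j}y_i\;-\sum_{i\text{ blocker of }j}y_i\;-\sum_{i:\,j\text{ source of }i}\lambda_{ji}y_i\;-\;(1-\mu_j)(1-y_j).\tag{5}$$

Its coefficients have total absolute value at most $K_0$. To obtain $f_j$, add the following terms.

- For each halting unit $Z$, add $2K_0y_Z$ if $j=Z$, and $-2K_0y_Z$ otherwise.
- Add $10K_0z_1$ if $j=A_{\rm load}$. Add $10K_0z_2$ if $j$ is $R_{\rm load}$ or $B^0_{\rm load}$. Add $-10K_0z_2$ for every other $j$.

The coefficients of $f_j$ have total absolute value at most $K$, and $W_{jj}\ge\frac12$.

A unit may approach zero at a speed of order $1/G$, and so spend a long time in the band. The first lemma shows that the resulting error is nevertheless independent of $G$.

**Lemma 1.** *Let a run be settled on $S$, with gap at most $\Delta$, at a time $u_0\ge\max\{D_2,(2E)^{1/(1-\theta)}\}$. Put $\ell(u)=X(u_0)+(u-u_0)f(S)$. Suppose that $|X_j(u_0)|\ge100K^2\Delta$ and that $\ell_j$ moves towards zero at speed $\lambda>0$. Put $\bar u=u_0+(|X_j(u_0)|+3\Delta)/\lambda$, and suppose $E\bar u^\theta\le\Delta$. Suppose that every $i\ne j$ satisfies one of the following:*

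*(a) $\ell_i$ moves away from zero at speed at least $\frac12$;*

*(b) $|\ell_i|\ge100K^2\Delta$ on $[u_0,\bar u]$.*

*Then the run is settled on $S\triangle\{j\}$ at some time $u_1\in(u_0,\bar u]$. At that time the gap, $|X_j|$ and $\|X-\ell\|$ are at most $33K\Delta$.*

Suppose that after $k$ instructions the machine is in state $q$ with counters $(n_1,n_2)$. Let $q^-$ be the previous state and $o$ the outcome of its test. For $k=0$, take $q^-=\mathrm{load}$ and $o=0$. Write $v=X_{R_{q^-}}(u)$ and $e=E(4HGv)^\theta$. Call the run *$k$-ready* at time $u\ge D_2$ if:

- **(R1)** It is settled on $\{R_{q^-},A_{q^-},B^o_{q^-}\}$, with gap at most $e$.
- **(R2)** For $\nu=1,2$, the on unit $j$ holding counter $\nu$ has score $\xi_\nu vH^{\chi_j-n_\nu}$, where $|\ln\xi_\nu|\le\frac12-2^{-k-2}$.
- **(R3)** $v\ge(G/2)^kD_2$, $\;u\le4Hv$, and $X_{R_q}(u)\le-v/8$.

**Lemma 2.** *Let $D_1$ exceed a bound computable from $E$ and $x$, and let $D_2=H^{x-1}D_1$. Then the run is $0$-ready at time $D_2$. If it is $k$-ready and $q$ is non-halting, it is later $(k+1)$-ready. If it is $k$-ready and $q$ is halting, it is later settled on a set whose only halting unit is $R_q$.*

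Suppose the run is settled with exactly one halting unit $Z$ on. Then $f_Z\ge K_0$ and all other drifts are at most $-K_0$, whatever the non-halting units do. These speeds exceed the growth rate of the band. So $Z$ stays on, the other halting unit stays off, and all remaining units eventually turn off. This proves part 1.

If the machine never halts, some state $q$ is executed infinitely often. By (R3), $X_{R_q}(u)/u\le-1/(32H)$ at the ready time before each execution, and $X_{R_q}(u)/u\ge1/(4H)$ at the ready time after it. A $k$-ready time also satisfies $u\ge v/K\ge H^k$, provided $D_2\ge K$. This proves parts 2 and 3. ∎

We now turn to Q-learning. Fix a rational $\gamma\in(0,\frac12)$. The following assumptions involve an integer $L\ge1$.

**Assumption 1.** Sampling is online, or in batches of at most $L$ transitions. In the second case, given the history and the current solutions, the expected number of occurrences of $(s,\mathbf a,s')$ in a batch is $\phi(s,\mathbf a)P(s'|s,\mathbf a)$, for fixed numbers $\phi(s,\mathbf a)\ge1/L$.

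**Assumption 2.** For $t\ge1$, except where the advisor of Definition 5 intervenes, $\sigma_t(s)$ plays each obviously dominant action of $Q_t(s,\cdot)$ with probability at least $1-Lt^{-\gamma}$.

Assumption 1 covers synchronous sweeps, independent draws from a full-support distribution, and fixed-length episodes of a fixed exploratory policy. Assumption 2 permits further advice with probability $O(t^{-\gamma})$. In batch mode this advice, and the choice among equilibria, may be adaptive and adversarial.

**Theorem 2.** *Fix $\beta$, $h$, $\gamma$, and a machine $\mathcal M$ that accepts some input and rejects another. There is a turn-based game $\Gamma$ with pure Markov perfect equilibria $\pi^+,\pi^-$, where $\pi^+$ is strictly better for both agents at every state, and with the following property. From $x$, $L$ and a rational $\delta>0$, one can compute deadlines $(T_1,T_2)$ such that, under Assumptions 1 and 2, with probability at least $1-\delta$:*

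1. *If $\mathcal M$ accepts $x$, then $Q_t\to Q^{\pi^+}$. If it rejects $x$, then $Q_t\to Q^{\pi^-}$.*
2. *If $\mathcal M$ does not halt on $x$, then $Q_t$ does not converge.*
3. *If $\mathcal M$ halts after $k$ instructions, then $\|Q_t-\lim_\tau Q_\tau\|\ge\frac12$ for some $t\ge2^k$.*

*Proof.* Take the network of Theorem 1 with $\theta=1-\gamma/h$, and with $H$ the $h$-th power of an integer. Let $J$ consist of the units, the two inputs, and one more index, $\mathrm{out}$. Put $m=|J|$.

Extend the coefficients to $J$ as follows. Each input $p$ has $w_p=-1$ and $W_{pi}=0$ for all $i$. The index $\mathrm{out}$ has the same constant term and the same row of $W$ as $Z_+$. Finally, $W_{j,\rm out}=0$ for all $j$.

The states are the triples $(j,c,b)\in J\times\mathbb Z_4\times\{0,1\}$. Agent 1 owns those with odd $c$, and agent 2 owns the rest. When the owner plays $a$ at $(j,c,b)$:

- The owner receives $aw_j$.
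- The other agent receives $\kappa_jab$. Here $\kappa_j=\kappa=Km/\beta$ for $j\neq\mathrm{out}$, and $\kappa_{\rm out}$ is chosen below.
- The next state is $(i,c+1,b')$. The index $i$ is uniform in $J$, and $b'=1$ with probability $\frac12+(2a-1)W_{ji}/(2K)$.

Let $\mathcal Z_p$ consist of the states $(p,c,b)$.

The states $(j,c,1)$ and $(j,c,0)$ are twins. They look the same to their owner, but only the first passes the owner's choice to the other agent. An action only moves probability between twins. This cancels every part of the continuation value except the intended signal.

In the next two lemmas, the constants in $O(\cdot)$ are computable from $\Gamma,h,\gamma,L$ and $\delta$. They do not depend on the deadlines. Write

$$\langle g\rangle_t=t^{-h}\sum_{\tau<t}\big((\tau+1)^h-\tau^h\big)g_\tau.$$

**Lemma 3.** *Let $g_\tau(s,\mathbf a)=r(s,\mathbf a)+\beta\sum_{s'}P(s'|s,\mathbf a)V_\tau(s')$. With probability at least $1-\delta$, we have $Q_t(s,\mathbf a)=\langle g(s,\mathbf a)\rangle_t+O(t^{-\gamma})$ for all $s$, $\mathbf a$ and $t\ge1$.*

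**Lemma 4.** *There is a computable $E$, independent of the deadlines, such that on the event of Lemma 3 the following holds for some run with $D_p=T_p^h$. At each state $(j,c,b)$ with $j\in U$, every owner's entry for action 1 exceeds every owner's entry for action 0 by*

$$t^{-h}X^c_j(t^h)+O(t^{-\gamma}).\tag{6}$$

*The same holds for $j=\mathrm{out}$, with $X^c_{Z_+}$ in place of $X^c_j$. For $j\in U$, if action 0 is obviously dominant for the owner at $(j,c,1)$ in step $t$, then $y_j^c=0$ on $[t^h,(t+1)^h)$.*

Choose $T_1$ so that $T_1^h$ exceeds the bound of Theorem 1, and put $T_2=H^{(x-1)/h}T_1$. Work on the event of Lemma 3.

If $Q_t$ converges, then $X(u)/u$ converges, by (6) and the Lipschitz continuity of $X$. Part 2 therefore follows from Theorem 1.

Let the owner play 1 under $\pi^+$ exactly when $j\in\{Z_+,\mathrm{out}\}$, and under $\pi^-$ exactly when $j=Z_-$. Let the other agent always play 0. Suppose the machine halts, and let $\pi$ be the corresponding policy.

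By (6) and Theorem 1, the advantage of the owner's action under $\pi$ tends to a limit of at least 1. At input states this follows from Lemma 3 and $w_p=-1$. By Assumption 2, $\sigma_t$ plays that action with probability tending to one. Since $Q^\pi$ does not depend on the other agent's action,

$$\|V_t-V^\pi\|\le\|Q_t-Q^\pi\|+o(1).$$

Lemma 3 now gives $\limsup\|Q_t-Q^\pi\|\le\beta\limsup\|Q_t-Q^\pi\|$. Hence $Q_t\to Q^\pi$, which proves part 1. Every owner is greedy with respect to $Q^\pi$, so $\pi$ is a Markov perfect equilibrium. Both $\pi^+$ and $\pi^-$ arise in this way.

For part 3, take the time $u\ge H^k$ of Theorem 1, and put $t=\lfloor u^{1/h}\rfloor\ge2^k$. Some non-halting unit $j$ has $y^c_j(u)=1$, so action 0 is not obviously dominant at $(j,c,1)$ in step $t$. Its advantage in $Q^\pi$ is at least 1. Hence $\|Q_t-Q^\pi\|\ge\frac12$.

It remains to choose $\kappa_{\rm out}$. This reward is never paid under $\pi^-$. Under $\pi^+$ it contributes at least $\beta^2\kappa_{\rm out}/(2m)$ to each agent's value at every state. The other contributions do not depend on $\kappa_{\rm out}$, so a large enough value makes $\pi^+$ strictly better. ∎

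**Corollary 1.** *Let $\Gamma$ be the game for $\mathcal M_*$. Fix $\delta<\frac12$ and a learner that satisfies Assumptions 1 and 2 with the same $L$ for all deadlines.*

1. *No algorithm decides from $(T_1,T_2)$ whether $Q_t$ converges, even if the probability of convergence is promised to be at least $1-\delta$ or at most $\delta$.*
2. *No algorithm that always halts separates the advisors that lead to $Q^{\pi^+}$ with probability at least $1-\delta$ from those that lead to $Q^{\pi^-}$ with that probability.*
3. *For every computable function $F$, there are deadlines such that, with probability at least $1-\delta$, $Q_t$ converges but is at distance at least $\frac12$ from its limit at some $t>F(T_1,T_2)$.*

*Proof.* An algorithm as in part 1 would decide whether $\mathcal M_*$ halts. One as in part 2 would separate its accepted and rejected inputs. If part 3 failed for some $F$, part 3 of Theorem 2 would give a computable bound on the length of every halting computation. This would again decide halting. ∎

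Finally, we remove the advisor.

**Theorem 3.** *Fix $\beta$, $h$ and $\delta\in(0,\frac12)$. There is a family of turn-based games $\Gamma(\rho_1,\rho_2)$, indexed by rationals $\rho_1,\rho_2\in(1,2)$, that differ only in the rewards at two states and have the following property. Consider synchronous Q-learning without advice, with any solutions that play obviously dominant actions with probability one. This includes Nash Q-learning with every equilibrium selection. Then parts 1 and 3 of Corollary 1 hold with $(\rho_1,\rho_2)$ in place of $(T_1,T_2)$.*

*Proof.* Take $\Gamma$ for $\mathcal M_*$ with $\gamma=\frac14$. Give each state of $\mathcal Z_p$ the owner's rewards and the transitions of Section 3.3, using one relay with parameter $\rho_p$. Keep the reward $\kappa ab$ for the other agent.

Given deadlines $T_p\ge3$, choose $\rho_p$ by (3). For $t\ge1$, the owners in $\mathcal Z_p$ then play action 1 exactly when $t<T_p$. The proofs of Lemmas 3 and 4 cover this variant, with constants independent of $\rho_1,\rho_2$. So we can compute $E$ first, then the deadlines, and then $\rho_1,\rho_2$.

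In the limit, action 0 is strictly better at the input states, since $\rho_p>1$. The proofs of parts 1–3 of Theorem 2, and the deduction of Corollary 1, are otherwise unchanged. ∎

## 5. Conclusion

With one agent, Q-learning with greedy backups always converges. With two agents, off-policy sampling and harmonic step sizes, it can perform arbitrary computation despite its own noise. In this setting, no decidable condition captures convergence exactly, and no computable rate covers all convergent instances. An exact model does not suffice to evaluate even a finite piece of advice.

Our games are artificial and the deadlines are large, so the results do not exclude good tests for structured classes of games. The cancellation between twins needs entries to be updated at fixed frequencies. We therefore leave open the on-policy sampling of the ADMIRAL-DM algorithm of Subramanian et al. (2022). We also leave open step sizes $N^{-\omega}$ with $\omega<1$, and Theorem 3 under online sampling.

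## Appendix A. Proofs Of The Lemmas

### Proof of Lemma 1

Let $u^\dagger$ be the first time after $u_0$ at which some copy of a unit other than $j$ enters the band. The estimates below hold up to time $u^\dagger$, and they will show that $u^\dagger>u_1$.

Write $x^c=\pm X^c_j$, with the sign chosen so that $x^c(u_0)<0$. Put $I^c(u)=\int_{u_0}^u|y^c_j-\mathbf 1_S(j)|$. Then

$$x^c(u)=x^c(u_0)+\lambda(u-u_0)+W_{jj}I^{c+1}(u).$$

Each $x^c$ increases at a speed between $\lambda$ and $K$. Let $u'$, $u''$ and $u_1$ be the first times at which $\max_cx^c=-\Delta$, $\max_cx^c=2\Delta$ and $\min_cx^c=2\Delta$, respectively. Then $u_1\le\bar u$, so the band has half-width at most $\Delta$ throughout.

Until $u'$ all $I^c$ vanish, so $x^c(u')\ge-2\Delta$ for every $c$. Each $x^c$ therefore gains at most $4\Delta$ on $[u',u'']$. Since $W_{jj}\ge\frac12$, this gives $I^c(u'')\le8\Delta$.

Once $x^{c+1}\ge2\Delta$, the score $x^c$ rises at speed at least $\frac12$, and reaches $2\Delta$ within time $8\Delta$. Going around the four copies gives $u_1\le u''+24\Delta$. Hence $I^c(u_1)\le32\Delta$ and $2\Delta\le x^c(u_1)\le26K\Delta$. On $[u_0,u_1]$, the gap and every $\|X^c-\ell\|$ are thus at most $\Delta+32K\Delta\le33K\Delta$.

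It follows that units of type (b) stay outside the band. A unit of type (a) moves away from zero faster than the band grows until time $u'$. Moreover $u'-u_0\ge(100K^2-2)\Delta/K$, so $|\ell_i|\ge49K\Delta$ after $u'$. This exceeds $33K\Delta+\Delta$, so these units also stay outside the band. Thus $u^\dagger>u_1$. ∎

### Proof of Lemma 2

*Drifts.* Suppose the run is $k$-ready and $q$ is non-halting, in layer $l$. Call the three on units $R^\circ,A^\circ,B^\circ$, where $A^\circ$ holds the counter tested by $q$. We show that the run passes through six phases, each ended by one change.

| Test at $q$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| positive | $R_q$ on | $R^\circ$ off | $A_q$ on | $A^\circ$ off | $B_q^+$ on | $B^\circ$ off |
| zero | $R_q$ on | $R^\circ$ off | $A_q$ on | $B_q^0$ on | $B^\circ$ off | $A^\circ$ off |

In each phase, every unit has at most one source on, and no on unit has a blocker on. Call an off unit *enabled* if it has a source on and no blocker on.

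Only units in layers $l$ and $l+1$ can have a source on. In layer $l+1$, the $R$-units are blocked by the remaining units of layer $l-1$, and the others by $R_q$. In layer $l$, the units of other states are blocked by $B^o_{q^-}$, $R^\circ$ or $R_q$. The enabled units are therefore:

- $R_q$ in phase 1;
- $A_q$ and $B_q^0$ in phase 3;
- $B_q^0$ in phase 4;
- $B_q^0$ and $B_q^+$ in phase 5 of a positive test.

By (5), an enabled unit $j$ rises at speed $\mu_j$, and every other off unit falls at speed at least $\frac12$. While a unit $i$ and its source $j$ are both on, $i$ rises at speed 1 and $j$ falls at speed $\lambda_{ji}$. We call this a *transfer*. All other on units have drift zero.

*Errors.* In this proof, constants in $O(\cdot)$ depend only on $K$. Put $\eta=eH^{x+k}/v$. By (4) and (R3),

$$\eta\le2^{-k}E(4HG)^\theta H^xD_2^{\theta-1}.$$

So a large $D_1$ makes $2^k\eta$ as small as we wish, uniformly in $k$.

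We apply Lemma 1 to phase $n$ with $\Delta=(33K)^{n-1}e$. The durations bounded below include the whole interval $[u_0,\bar u]$. They sum to less than $4HGv-u$, so $E\bar u^\theta\le e$.

The counters are at most $x+k$, so the three initial on scores are at least $e/(2\eta)$. For small $\eta$, any score of size at least $e/(8\eta)$ meets the margin $100K^2\Delta$. Off units that are not enabled, and rising on units, are of type (a). Constant on units are of type (b). It remains to check the units that move towards zero.

If a transfer starts with source score $S_0+O(e)$, it lasts $(S_0+O(e))/\lambda_{ji}$. The receiving unit starts at $O(e)$, and so ends with score

$$(S_0/\lambda_{ji})(1+O(\eta)).\tag{7}$$

Since $\lambda_{ji}\le1$, this score also meets the margin.

Put $\Lambda=Gv$ and $n'=n+d(q)$. By the choice of $\lambda_{ji}$, both the duration and the new score are as follows, up to a factor $1+O(\eta)$:

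- $\Lambda$ for the reference scale;
- $\xi_\nu\Lambda H^{1-n'_\nu}$ for the tested counter;
- $\xi_\nu\Lambda H^{-n'_\nu}$ for the other counter.

Here $0.6\le\xi_\nu\le1.7$.

*Phases 1–3.* Initially $v/8\le|X_{R_q}|\le Ku\le4KHv$. Phase 1 therefore ends by time $13KHv\le\Lambda$. This argument also applies when $q$ is halting, and proves the lemma's last claim.

Phase 2 lasts $\Lambda(1+O(\eta))$ and ends by time $3\Lambda$. Every unit that was off during phase 2 then has a score in $[-3K\Lambda,-\Lambda/4]$. Hence phase 3 lasts at most $7K\Lambda$. During it, $B^0_q$ rises by at most $7K\mu\Lambda+O(e)$, and so stays below $-\Lambda/8$.

*A positive test.* Phase 4 lasts at most $2\Lambda$ and ends by time $12K\Lambda$. Then $\Lambda/8\le|X_{B_q^+}|\le12K^2\Lambda$, so phase 5 lasts at most $25K^2\Lambda$. Phases 3–5 take at most $34K^2\Lambda$ in total. Since $34K^2\mu<\frac18$, the unit $B_q^0$ stays below $-\Lambda/8$ throughout, and is of type (b). Phase 6 lasts at most $2\Lambda$.

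*A zero test.* Phase 4 lasts at most $4K\Lambda/\mu=1200K^3\Lambda$, and phase 5 at most $2\Lambda$. The transfer from $A^\circ$ needs at least $H\Lambda/2\ge5000K^3\Lambda$. So $A^\circ$ keeps more than half of its score during these two phases, and is of type (b). Phases 4–6 together form that transfer, and last at most $2H\Lambda$.

*The next ready time.* In both cases phase 6 ends by time $3H\Lambda$, and the new reference score is $v'=\Lambda(1+O(\eta))$. The gap is at most $(33K)^6e\le E(4HGv')^\theta$ by (4), which gives (R1). By (7), each $\ln\xi_\nu$ changes by $O(\eta)\le2^{-k-3}$, which gives (R2). The $R$-unit of the next state was never enabled, so its score is at most $-\Lambda/4+O(e)\le-v'/8$. This gives (R3).

*The start.* Let $S=\{R_{\rm load},A_{\rm load},B^0_{\rm load}\}$. Before time $D_1$, units in $S$ have drift at least $5K_0$ and the others have drift at most $-5K_0$, whatever $y$ is. So the run is settled on $S$ from time $u_*=(2E)^{1/(1-\theta)}$.

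While it is settled on $S$, only the inputs move the scores of $S$. For large $D_1$ we have $10K_0D_1-O(u_*)>ED_2^\theta$, so $A_{\rm load}$ stays on until $D_2$. At that time:

- $A_{\rm load}$ has score $10K_0D_1+O(u_*)$;
- the other two units of $S$ have score $10K_0D_2+O(u_*)$;
- all remaining scores are at most $-5K_0D_2$;
- the gap is $O(u_*)$.

Since $D_1/D_2=H^{1-x}$, the run is $0$-ready for large $D_1$. All the lower bounds required of $D_1$ are computable. ∎

### Proof of Lemma 3

All entries and targets are bounded by $\|r\|/(1-\beta)$. Fix $(s,\mathbf a)$. Let $n_\tau$ count its updates in step $\tau$, and let $\Sigma_\tau$ be the sum of their targets. In batch mode, $n_\tau-\phi$ and $\Sigma_\tau-\phi g_\tau$ are bounded martingale differences.

The same holds online for $\tau\ge1$, with $\phi=1/(8m)$. To see this, note that the copy index advances by one at each transition. After averaging over the action, the next state is uniform within its copy. Let $s_n$ be the visit to the copy of $s$ in step $\tau$. The entries of the following copy were last changed by the transition from $s_{n-3}$ to $s_{n-2}$. Given the history up to $s_{n-2}$, the quantity $g_\tau$ is therefore known and $(s_n,\mathbf a_n)$ is uniform. These histories form the required filtration. The first step, and the possible inclusion of one update from step $t$ in $Q_t$, change the sums below by $O(t^{h-1})$.

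Since $1-\gamma>\frac12$, Azuma's inequality and a union bound give the following with probability at least $1-\delta$. For all entries and all $t\ge1$, the first $t$ terms of each difference sequence sum to $O(t^{1-\gamma})$.

Put $\omega_\tau=(\tau+1)^h-\tau^h$. An update in step $\tau$ has index $N=\phi(\tau+1)+O((\tau+1)^{1-\gamma})$, so

$$\Omega_N-\Omega_{N-1}=\phi^{h-1}\omega_\tau+O((\tau+1)^{h-1-\gamma}).$$

The normalizer in (2) at time $t$ is $(\phi t)^h+O(t^{h-\gamma})$. Since $Q_t$ is bounded,

$$(\phi t)^hQ_t(s,\mathbf a)=\phi^{h-1}\sum_{\tau<t}\omega_\tau\Sigma_\tau+O(t^{h-\gamma})=\phi^h\sum_{\tau<t}\omega_\tau g_\tau+O(t^{h-\gamma}).$$

The last equality is summation by parts, using that $\omega_\tau$ is nondecreasing. The rewards enter the constants only through an upper bound on $\|r\|$. ∎

### Proof of Lemma 4

Write $\approx$ for equality up to $O((t+1)^{-\gamma})$. This relation is preserved by $\langle\cdot\rangle_t$. Superscripts "own" and "oth" refer to the owner of the state in question and to the other agent.

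For $j\in U$, let $\hat y^c_j(t)$ be the owner's obviously dominant action at $(j,c,1)$, if there is one. Otherwise let it be the probability that $\sigma_t$ gives to action 1. For an input, let $\hat y^c_p(t)=\mathbf 1\{t<T_p\}$.

By Assumption 2, the probability of action 1 at $(j,c,1)$ is $\approx\hat y^c_j(t)$. For an input this holds at both twins. Indeed, in $\Gamma$ the advantage of action 1 there is $\approx-1$, and in the variant of Theorem 3 we use (3).

*Step 1: twins have the same value to their owner.* The owner's expected targets at $(j,c,b)$ depend neither on $b$ nor on the other agent's action. By Lemma 3, its entries are $\approx q_a$, for two numbers $q_0,q_1$.

Where Assumption 2 applies, the owner's value is $\approx\max(q_0,q_1)$. This is because either $q_0\approx q_1$ or the better action is obviously dominant. Where the advisor intervenes, both twins have value $\approx q_1$. Thus, for all $j\in J$,

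$$V^{\rm own}_t(j,c,1)\approx V^{\rm own}_t(j,c,0).\tag{8}$$

*Step 2: the other agent receives only the signal.* The other agent at copy $c$ is the owner at copy $c+1$. By (8), its expected target at $(j,c,b)$ is

$$\approx\kappa_jab+\frac\beta m\sum_{i\in J}V^{\rm own}_t(i,c+1,0).$$

The sum does not depend on $a$ or $b$. By Lemma 3, for $j\ne\mathrm{out}$,

$$V^{\rm oth}_t(j,c,1)-V^{\rm oth}_t(j,c,0)\approx\kappa\,\hat y^c_j(t).\tag{9}$$

For the modified input states of Theorem 3, (9) holds directly. Both twins play the same action, and their targets differ only by $\kappa a$.

*Step 3: advantages integrate the drift.* For $j\in U$, the owner's expected targets for actions 1 and 0 at $(j,c,b)$ differ by

$$w_j+\frac\beta m\sum_{i\in J}\frac{W_{ji}}K\Big(V^{\rm oth}_t(i,c+1,1)-V^{\rm oth}_t(i,c+1,0)\Big).$$

By (9), $W_{j,\rm out}=0$ and $\kappa=Km/\beta$, this is $\approx f_j(\hat y^{c+1}(t))$.

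Define $y^c_j(u)=\hat y^c_j(t)$ for $u\in[t^h,(t+1)^h)$, and define the scores as in Definition 6. Then $\langle f_j(\hat y^{c+1})\rangle_t=t^{-h}X^c_j(t^h)$, and Lemma 3 gives (6). The index $\mathrm{out}$ has the same owner's targets as $Z_+$.

It remains to check that $y$ is a run. For $t\ge1$ and $u\in[t^h,(t+1)^h)$, we have $X^c(u)=X^c(t^h)+O(t^{h-1})$ and $u^\theta\ge t^{h-\gamma}$. Take $E$ larger than the sum of the constants here and in (6). Then $X^c_j(u)>Eu^\theta$ makes action 1 obviously dominant, and $X^c_j(u)<-Eu^\theta$ does the same for action 0. The lemma's last claim holds by the definition of $\hat y$. ∎
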